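# Which Signals Reveal the Embedding of a Manifold on Relatively Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A geometric graph sampled from a manifold is built from ambient distances, while the manifold neural network it is meant to approximate depends only on the Riemannian metric. We ask whether the input of a graph neural network (GNN), namely the graph together with the sampled signal, still reveals the embedding. We answer this for every analytic signal on a closed connected analytic $d$-manifold, with $n$ uniform samples and an average degree that diverges subpolynomially, such as $\log n$. Suppose that $d\le3$ and that the signal either has rank at most one or has level sets that are not equidistant. Then the input has asymptotically the same law, in total variation, under all smooth isometric embeddings. In every remaining case, two embeddings can be told apart with probability tending to one whenever one of them is more bent in every direction. On surfaces, scalar analytic signals hide the embedding up to degree $n^{1/5}$, within a logarithmic factor, and this is sharp when the level curves are equidistant. We also bound the transfer error in law between embeddings for GNNs with bounded Lipschitz readouts and bounded, otherwise arbitrary, frequency responses.

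**Index Terms**—Graph neural networks, relatively sparse graphs, isometric embeddings, discriminability, transferability

## I. INTRODUCTION

Point clouds are commonly processed by joining nearby points and running a graph neural network (GNN) on the resulting graph. Wang, Ruiz and Ribeiro [1] study this construction on relatively sparse graphs, whose average degree is of order $\log n$. They compare the GNN with a manifold neural network (MNN), and they discuss what can be discriminated and what can be transferred between graphs.

The two sides of this comparison use different geometry. The MNN is built from the Laplace–Beltrami operator, so it does not change when the manifold is bent without stretching. The graph is built from distances in the ambient space, so it does change. With the same $n$ sample points and logarithmic degree, two isometric embeddings of a 3-manifold can give graphs that differ in more than $n^{1/3}$ edges on average. It is natural to ask whether any network can detect this difference, and whether its input features can help. The features alone cannot detect it, because their law does not involve the embedding.

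We classify the analytic signals for which detection is possible at diverging subpolynomial degree (Theorem 1). In dimension four and above, counting edges already detects a change in mean bending. In dimension at most three, the answer depends on the level sets of the signal. If the signal has rank at least two and equidistant level sets, one round of message passing distinguishes an embedding from any that is more bent in every direction. For every other analytic signal, no algorithm distinguishes any two isometric embeddings, even with exact feature values. On surfaces we locate, up to a logarithm, the least degree at which a scalar analytic signal can reveal the embedding (Theorem 2). We also obtain a transferability bound that needs no continuity of the filters (Theorem 3).

Convergence analyses such as [1]–[4] bound the error of eigenpairs or of particular filters and networks. They treat the gap between ambient and geodesic distance as an error term, and they do not limit what other algorithms can extract from it. Moreover, the spectral estimate used in [1] has failure probability bounded by $2n\exp(-Cn\epsilon^{d/2+2})$, where $\sqrt\epsilon$ is the connection radius. That bound is informative only at polynomial degree.

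The closest work we know is by Huang, Jiradilok and Mossel [5]. They recover ambient distances when the connection probability is a strictly decreasing function of distance. For step functions, they exhibit two closed curves whose graphs have the same law. Other work reconstructs latent positions [6] or the intrinsic metric [7], or tests a high-dimensional geometric graph against an Erdős–Rényi graph [8]. These results concern the graph alone. A signal observed exactly pins each node to a level set, and this constraint produces our classification. Our upper bounds move the sample points while respecting hard distance constraints, an idea that Richthammer [9] used for hard discs.

Section II fixes the setting, and Section III compares the graphs of two embeddings. Section IV states the main results, Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

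## II. PRELIMINARIES

### A. Graph Neural Networks

A graph filter is an operator $h(\mathbf L)$, where $\mathbf L$ is the graph Laplacian and $h$ is the frequency response. A GNN alternates banks of filters with a pointwise nonlinearity $\sigma$,
$$\mathbf x_l^p=\sigma\Big(\sum_q h_l^{pq}(\mathbf L)\,\mathbf x_{l-1}^q\Big).\tag{1}$$
Graph signals carry the norm $\|\mathbf x\|^2=\frac1n\sum_i|\mathbf x_i|^2$. Whatever the architecture, the output is a function of the graph and the input signal.

### B. Manifold Signals and Their Level Sets

Let $\mathcal M$ be a closed connected real-analytic Riemannian manifold of dimension $d$, scaled so that its volume measure $\mu$ has mass one. A signal with $F$ features is an analytic map $f:\mathcal M\to\mathbb R^F$. Every bandlimited signal is of this kind.

The *rank* $k$ of $f$ is the largest rank of $df$. It is attained outside a closed null set $\Sigma$, and there the level sets are submanifolds of dimension $m=d-k$.

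**Definition 1** (Equidistant level sets). The signal $f$ has equidistant level sets if, on $\mathcal M\setminus\Sigma$,
$$\langle\nabla_\omega T,\omega\rangle=0\tag{2}$$
for every local vector field $T$ tangent to the level sets and every vector $\omega$ orthogonal to them.

This is Reinhart's condition [10] that the level sets form a Riemannian foliation. It says that nearby level sets locally keep a constant distance. It holds vacuously when $k=d$.

## III. SPARSE GRAPHS FROM ISOMETRIC EMBEDDINGS

Let $x_1,\dots,x_n$ be independent samples from $\mu$, and write $\mathbf P_nf=(f(x_i))_{i\le n}$. Let $\iota_0,\iota_1$ be smooth isometric embeddings of $\mathcal M$ in Euclidean spaces. For $t\in\{0,1\}$, put $q_t(x,y)=|\iota_t(x)-\iota_t(y)|^2$.

As in [1], the graph $\mathbf G_t$ joins $i$ and $j$ when $q_t(x_i,x_j)\le\epsilon$. All edges have one weight, which depends only on $n,\epsilon,d$. Set
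$$r=\sqrt\epsilon,\qquad D=n\epsilon^{d/2},$$
so that the average degree is of order $D$. We always assume that $D\ge1$ and that $\epsilon$ is sufficiently small. Constants $c,C$ may depend on $\mathcal M,f,\iota_0,\iota_1$.

Our object of study is the total variation distance
$$\Delta_n=d_{\rm TV}\big(\mathrm{Law}(\mathbf G_0,\mathbf P_nf),\ \mathrm{Law}(\mathbf G_1,\mathbf P_nf)\big).$$
The two error probabilities of the best test between the embeddings sum to $1-\Delta_n$.

Let $\mathrm{II}_t$ be the second fundamental form of $\iota_t$. Taylor expansion along a geodesic with unit velocity $v$ gives
$$q_t(x,\exp_x\ell v)=\ell^2-\tfrac1{12}|\mathrm{II}_t(v,v)|^2\ell^4+O(\ell^5).\tag{3}$$

**Definition 2** (More bent embedding). We say that $\iota_1$ is more bent than $\iota_0$ if $|\mathrm{II}_1(v,v)|>|\mathrm{II}_0(v,v)|$ for all unit tangent vectors $v$.

Every embedding in $\mathbb R^N$ has more bent embeddings arbitrarily close to it in $\mathbb R^{2N}$. Indeed, replace each coordinate $z_a$ by $\tau^{-1}(\sin\tau z_a,\,1-\cos\tau z_a)$ with $\tau$ small. This preserves the metric and adds $\tau^2\sum_av_a^4$ to $|\mathrm{II}_0(v,v)|^2$.

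We will use the following standard variance bound twice. Suppose that a symmetric subset of $\mathcal M^2$ has sections of measure $p(x)$, and let $Y$ count the sample pairs in it. Then
$$\mathrm{Var}\,Y\le n^2\,\mathbb E\,p(x_1)+n^3\,\mathrm{Var}\,p(x_1).\tag{4}$$
The first application rests on the classical expansion of the volume of an extrinsic ball [11].

**Proposition 1.** Suppose that $|\mathrm{II}_0(v,v)|^2$ and $|\mathrm{II}_1(v,v)|^2$ have different means over the unit tangent bundle. Then the expected edge counts differ by order $nD\epsilon$, and
$$\Delta_n\ge1-C\big(\epsilon^{d/2-2}D^{-2}+n^{-1}\big).$$

*Proof.* By (3), the neighborhood of $x$ has geodesic radius $r(1+\epsilon|\mathrm{II}_t(v,v)|^2/24+O(r^3))$ in direction $v$. Integration in polar coordinates gives the first claim. It also shows that the measure of the neighborhood varies with $x$ by $O(\epsilon r^d)$. By (4), the edge count has variance at most $C(nD+nD^2\epsilon^2)$. Chebyshev's inequality finishes the proof. ∎

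At logarithmic degree, $nD\epsilon$ diverges for every $d\ge2$. To show that two graphs have nearly the same law, we will therefore have to move the sample points.

## IV. DISCRIMINABILITY AND TRANSFERABILITY ACROSS EMBEDDINGS

### A. Signals That Reveal the Embedding

For feature values $z,z'\in f(\mathcal M)$, let
$$Q_t(z,z')=\min\{q_t(x,y):f(x)=z,\ f(y)=z'\}.$$
No edge $ij$ of $\mathbf G_0$ can have $Q_0(f(x_i),f(x_j))>\epsilon$. Such an edge can be detected by one round of message passing followed by a maximum over the nodes.

**Proposition 2.** Suppose that $f$ has rank $k\ge1$ and equidistant level sets, and that $\iota_1$ is more bent than $\iota_0$. Then $\mathbf G_1$ contains such an edge with probability at least
$$1-C\big(\epsilon^{k/2-1}D^{-2}+n^{-1}\big).$$
The same quantity is a lower bound for $\Delta_n$.

*Proof.* See Appendix A. ∎

Our main result is that, on relatively sparse graphs, these two elementary tests cover all the dimensions and signals for which any test can succeed.

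**Theorem 1** (Classification). Let $f$ be an analytic signal of rank $k$. Suppose that $D\to\infty$ and $D=n^{o(1)}$.

1. Suppose that $d\le3$, and that either $k\le1$ or the level sets of $f$ are not equidistant. Then there is $c>0$ such that, for any two smooth isometric embeddings, $\Delta_n\le n^{-c}$ for all large $n$. This remains true if $\mathbf G_0$ is built from geodesic distances.
2. Suppose that $d\ge4$, or that $k\ge2$ and the level sets are equidistant. Then $\Delta_n\to1$ whenever $\iota_1$ is more bent than $\iota_0$.

*Proof.* See Appendix E. ∎

The two cases are complementary. The second needs some condition on the pair, since congruent embeddings give identical graphs.

The first case places no restriction on depth, width, filters or nonlinearities. In [1], nonlinearities are proposed as a way to recover discriminability that filters lose. The limit in Theorem 1 is of a different kind, because the information is absent from the input.

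The delicate case is $d=3$, $k=2$. Each node can then move only along a curve. Moving one endpoint barely changes the length of an edge that is orthogonal to these curves. If the curves are not equidistant, we can repair such an edge by sliding both endpoints together toward a place where their curves are closer or farther apart. If the curves are equidistant, this repair is unavailable.

### B. The Degree Threshold on Surfaces

**Theorem 2.** Let $d=2$, and let $f$ be analytic of rank at most one, for example a scalar signal. For any two smooth isometric embeddings,
$$\Delta_n\le C\,(D^5/n)^{1/4}\log^{3/2}n .$$
Suppose moreover that $f$ is nonconstant with equidistant level curves, and that $\iota_1$ is more bent than $\iota_0$. Then $\Delta_n\to1$ whenever $D^5/n\to\infty$.

*Proof.* See Appendix F. ∎

### C. Transferability of GNNs

The test of Proposition 2 reads the features with very high precision. A map that depends stably on its input features cannot do this.

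**Theorem 3.** Let $\Phi(\mathbf G,\mathbf x)\in[-1,1]$ be $A$-Lipschitz in $\mathbf x$ for every graph $\mathbf G$. For every smooth signal $f$, of any rank, and any two smooth isometric embeddings,
$$\big|\mathbb E\,\Phi(\mathbf G_1,\mathbf P_nf)-\mathbb E\,\Phi(\mathbf G_0,\mathbf P_nf)\big|\le C\big(\sqrt n\,D\epsilon\log^{5/2}n+A\epsilon^{3/2}\big).$$

*Proof.* See Appendix F. ∎

Consider a GNN (1) with $L$ layers, at most $W$ features per layer, $|h_l^{pq}|\le1$ and a 1-Lipschitz nonlinearity. Follow it by any 1-Lipschitz readout into $[-1,1]$. Then $A\le W^L$. For fixed $W,L$ and logarithmic degree, the bound is $n^{-1/2}$ for $d=2$ and $n^{-1/6}$ for $d=3$, up to logarithms. The frequency responses may be discontinuous and may depend on $n$. Thus, in these dimensions, transfer in law between embeddings does not trade off against spectral discriminability.

Taking $A=0$ shows that the graph of a surface alone hides the embedding up to degree $n^{1/4}$, within a logarithmic factor. In the setting of the second part of Theorem 2, there is therefore a polynomial range of degrees in which the graph and the signal reveal the embedding only jointly.

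## V. EXAMPLES

**The 3-sphere.** The Hopf map $S^3\to S^2\subset\mathbb R^3$ has rank two. Its level curves are orbits of a Killing field, so (2) holds and the second case of Theorem 1 applies. Any single component of the map falls under the first case.

**The flat 3-torus.** The signal $(\cos x_1,\cos x_2)$ has parallel level curves and falls under the second case. For $(\cos x_1,\cos x_2+\cos x_3)$, take $T=(0,\sin x_3,-\sin x_2)$ and $\omega=(0,\sin x_2,\sin x_3)$. Then
$$\langle\nabla_\omega T,\omega\rangle=\sin x_2\sin x_3\,(\cos x_3-\cos x_2)\not\equiv0,$$
so this signal hides the embedding. Both signals consist of two eigenfunctions with the same eigenvalue. The distinction between them is not spectral.

## VI. CONCLUSION

For analytic signals at diverging subpolynomial degree, the input of a GNN is asymptotically independent of the embedding unless $d\ge4$ or the signal has rank at least two and equidistant level sets. In those two cases, every more bent embedding is detectable.

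The signal is the same function on $\mathcal M$ under both embeddings, so features that change with the embedding, such as ambient coordinates, are not covered. We have also not determined exactly which pairs of embeddings are distinguishable in the second case.

## APPENDIX

### A. Proof of Proposition 2

**Local structure.** The sets $f(\mathcal M)$ and $f(\Sigma)$ are compact and subanalytic [12]. The first has dimension $k$, and the second has smaller dimension by Sard's theorem. Hence some relatively open set $U\subset f(\mathcal M)\setminus f(\Sigma)$ is an embedded $k$-ball.

The map $f:f^{-1}(U)\to U$ is a proper submersion. By Ehresmann's theorem, $f^{-1}(U)$ has finitely many components $W_a$, each with compact connected fibers. If $X$ is the horizontal lift of a vector field on $U$ and $T$ is tangent to the fibers, then (2) gives $T|X|^2=2\langle\nabla_XT,X\rangle=0$. Thus $f:W_a\to(U,g_a)$ is a Riemannian submersion for some metric $g_a$.

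We work over a fixed compact ball $U'\subset U$. Points at distance $O(r)$ then lie in the same component.

Take $x\in W_a$ and a value $z'$ within $O(r)$ of $z=f(x)$. Let $\ell$ and $\xi$ be the length and initial direction of the $g_a$-geodesic from $z$ to $z'$. Let $\xi_x$ be the horizontal lift of $\xi$. The point of $f^{-1}(z')$ nearest to $x$ is $y_x=\exp_x(\ell\xi_x)$. Within $O(r)$ of $x$, the Hessian of $\mathrm{dist}(x,\cdot)^2$ on that fiber is $2I+O(r)$. So for $y$ in this part of the fiber,
$$\mathrm{dist}(x,y)^2-\ell^2\asymp\mathrm{dist}(y,y_x)^2.\tag{5}$$

Call a pair $(x,y)$ over $U'$ a *witness* if $q_1(x,y)\le\epsilon<Q_0(f(x),f(y))$. Put $\pi=\epsilon^{k/2+1+m}$. When $m=0$, fibers carry counting measure.

**Each section of the witness set has measure at most $C\pi$.** By (3), a witness satisfies
$$\epsilon<Q_0\le\ell^2\le\mathrm{dist}(x,y)^2\le\epsilon+C\epsilon^2.$$
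Given $x$, the value $z'$ therefore lies in a shell of volume $O(\epsilon^{k/2+1})$. By (5), $y$ lies within $O(\epsilon)$ of $y_x$. The coarea formula gives the claim.

**The witness set has measure at least $c\pi$.** By (3) and compactness, there is $c_0>0$ with $q_0\ge q_1+4c_0q_1^2$ for all sufficiently close pairs. Hence $Q_0>\epsilon$ whenever
$$\epsilon-2c_0\epsilon^2\le Q_1(z,z')\le\epsilon-c_0\epsilon^2.\tag{6}$$
The function $\sqrt{Q_1(z,z')}$ is Lipschitz in $z'$ and comparable to $|z-z'|$. So each ray from $z$ contains an interval of length at least $c\epsilon^{3/2}$, at distance of order $r$, on which (6) holds. With $z$ ranging over a ball interior to $U'$, the pairs satisfying (6) have measure at least $c\epsilon^{k/2+1}$.

Fix such a pair. Let $(x^*,y^*)$ attain $Q_1(z,z')$, and define $\ell,\xi$ in the component containing $x^*$. Since $Q_1\le\ell^2$, we have $\ell\le\mathrm{dist}(x^*,y^*)\le\ell+O(r^3)$. The unit direction $v$ from $x^*$ to $y^*$ then satisfies $df(v)=\xi+O(r)$, which forces $v=\xi_{x^*}+o(1)$. By (3),
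$$Q_1(z,z')\ge\ell^2-\tfrac1{12}|\mathrm{II}_1(\xi_{x^*},\xi_{x^*})|^2\ell^4-o(\epsilon^2).$$
Now take $x\in f^{-1}(z)$ within a small constant $c_1$ of $x^*$, and $y\in f^{-1}(z')$ within $c_1\epsilon$ of $y_x$. By (3), (5) and (6),
$$q_1(x,y)\le Q_1(z,z')+(Cc_1+o(1))\epsilon^2\le\epsilon .$$
These pairs are witnesses, and they have measure at least $c\epsilon^m$ in the product of the two fibers. The coarea formula gives the claim.

By (4), the probability that the sample contains no witness is at most $C(1/(n^2\pi)+1/n)$. Finally, $n^2\pi=D^2\epsilon^{1-k/2}$. ∎

### B. Regularity of the Level Sets

We use two standard facts of real-analytic geometry [12], [13].

- *Uniform finiteness.* For a function analytic near a closed cube, the zero sets on the coordinate segments have uniformly boundedly many components.
- *Resolution of singularities.* There is a proper analytic change of variables, bijective off null sets, after which finitely many given nonzero analytic functions and the Jacobian are locally monomials times nonvanishing factors.

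The second fact implies that a nonzero analytic function $g$ on $\mathcal M$ has an integrable negative power. Hence, for some $\beta>0$,
$$\mu\{|g|\le z\}\le Cz^\beta.\tag{7}$$

Let $\Pi$ be the orthogonal projection onto $\ker df$. Let $e_j$ be the elementary symmetric functions of the eigenvalues of $B=df^*df$, and put $\varrho=e_k$. Then $\Sigma=\{\varrho=0\}$, and outside $\Sigma$,
$$\Pi=\varrho^{-1}\sum_{j=0}^k(-1)^je_{k-j}B^j.\tag{8}$$

**Lemma 1.** There is $p>1$ with $\Pi\in W^{1,p}(\mathcal M)$.

*Proof.* In a coordinate cube, each entry of $\Pi$ is a bounded quotient of analytic functions. On any coordinate segment not contained in $\Sigma$, it therefore extends analytically. Apply uniform finiteness to the numerator of its derivative. This bounds the number of monotonicity intervals, and hence the total variation, uniformly over the segments. So $\Pi\in W^{1,1}$.

The function $|\nabla\Pi|^2$ is also a quotient of analytic functions. After resolution, finiteness of $\int|\nabla\Pi|^p$ amounts to finitely many strict linear inequalities in $p$. They hold at $p=1$, so they hold for some $p>1$. ∎

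### C. Moving the Sample Without Changing the Graph

From now on, lengths are measured in units of $r$ unless stated otherwise. The manifold then has volume $V=n/D$. For $t\in[0,1]$, define the slack
$$s(x,y)=\epsilon^{-1}\big((1-t)q_0+tq_1\big)-1 .$$
The condition $s\le0$ interpolates between $\mathbf G_0$ and $\mathbf G_1$. A dot denotes $\partial_t$.

By (3), in the original metric $q_t-\mathrm{dist}^2$ is smooth near the diagonal and vanishes there to order four. After rescaling, on $\{\mathrm{dist}\le3\}$ we have
$$s=\mathrm{dist}^2-1+O(\epsilon),\qquad\dot s=O(\epsilon),\qquad\text{both in }C^2,\tag{9}$$
and $s\ge1$ elsewhere. These are the only properties of $q_0,q_1$ used below, and squared geodesic distance also has them.

Let $\omega\in T_x\mathcal M$ be the unit direction from $x$ to $y$. For $g\ge0$ supported in $\{|s|<1/2\}$, polar coordinates give
$$[g]:=\frac1V\iint g\,dx\,dy\asymp\iiint g\,ds\,d\omega\,d\mu(x),\qquad\sum_{i<j}\mathbb E\,g(x_i,x_j)\le nD\,[g].\tag{10}$$

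Write $\langle z\rangle=(z^2+\epsilon^2)^{1/2}$ and $\Psi(z)=\min(z^2,|z|)$. Note that $\Psi(z+z')\le4\Psi(z)+4\Psi(z')$. Fix a smooth even function $\varphi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$.

**Lemma 2.** For each $t$, let $u$ be a $W^{1,1}$ function on $\{|s|<1/2\}$ with $|u|\le|s|/r$. Let $b$ be a bounded $W^{1,1}$ vector field on $\mathcal M^2$ that vanishes unless $|s|\le\frac1{3D}$ and $|u|\le\frac1{20D}$. Suppose that, for all sufficiently small $\delta$ and all $t$,
$$nD\Big[\Psi(\operatorname{div}b)+D\langle u\rangle\,\Psi\Big(\frac{|b|+|b\cdot\nabla u|}{\langle u\rangle}\Big)\Big]\le\mathcal E,\tag{11}$$
$$\frac{nD}\delta\Big[\,|\dot s+b\cdot\nabla s|\,\mathbf 1_{|s|\le\delta}\Big]\le\mathcal R.\tag{12}$$
Put $\Gamma=(\mathcal E\log^3n)^{1/2}+\mathcal R+nD^2\epsilon^2$.

(a) If both components of $b$ lie in $\ker df$ almost everywhere, then $\Delta_n\le C\Gamma$.

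(b) If $|b|\le C\epsilon$, then the left side in Theorem 3 is at most $C(\Gamma+A\epsilon^{3/2})$.

*Proof.* We may assume $\mathcal E\le1$ and $\epsilon\le\frac1{20D}$, since otherwise $\Gamma$ is bounded below and there is nothing to prove.

**Step 1: the velocity field.** For a pair $e=\{i<j\}$, a subscript $e$ denotes evaluation at $(x_i,x_j)$. We regard $b_e$ as a field on $\mathcal M^n$ that moves only $x_i$ and $x_j$. Write $e'\sim e$ if the two pairs share exactly one node, and set
$$\theta_e=\prod_{e'\sim e}\varphi\Big(\frac{\langle u_e\rangle}{\langle s_{e'}\rangle}\Big),\qquad v=\sum_e\theta_eb_e .$$
The factor $\theta_e$ stops a pair from moving when an adjacent pair is close to the connection threshold.

Let $N_e$ count the pairs $e'\sim e$ with $\langle s_{e'}\rangle\le4\langle u_e\rangle$. When $|u_e|\le\frac1{20D}$, we have $4\langle u_e\rangle\le\frac1{3D}$. Given $x_i,x_j$, each other node contributes independently to $N_e$. It contributes at most two, and it does so with probability at most $C\langle u_e\rangle/V$. Hence
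$$\mathbb E(N_e^2\mid x_i,x_j)\le CD\langle u_e\rangle.\tag{13}$$

**Step 2: the divergence.** Let $Z_e=\operatorname{div}(\theta_eb_e)$. A factor of $\theta_e$ has nonzero derivative only where $\langle s_{e'}\rangle\asymp\langle u_e\rangle$. Therefore
$$|Z_e|\le\bar Z_e:=|\operatorname{div}b_e|+CN_e\frac{|b_e|+|b_e\cdot\nabla u_e|}{\langle u_e\rangle}.$$
By (10), (11), (13) and $\Psi(N_ez)\le N_e^2\Psi(z)$, we get $\sum_e\mathbb E\Psi(\bar Z_e)\le C\mathcal E$.

Let $Y=\sum_eZ_e\mathbf 1_{|Z_e|\le1}$. Then $\mathbb E|\operatorname{div}v-Y|\le C\mathcal E$. Since $\mathbb E\operatorname{div}v=0$, also $|\mathbb EY|\le C\mathcal E$.

Let $Y_{-l}$ be computed in the same way with node $l$ deleted. The Efron–Stein inequality [14] gives $\mathrm{Var}\,Y\le\sum_l\mathbb E(Y-Y_{-l})^2$. To estimate this sum, let $\mathcal H$ be the graph of pairs with $|s_e|\le\frac1{3D}$. Given the position of a node, its degree in $\mathcal H$ is binomial with bounded mean. So the maximum degree is at most $C\log n$, except with probability $n^{-20}$.

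Deleting $l$ affects only those terms for which $e\in\mathcal H$ and $e$ contains $l$ or an $\mathcal H$-neighbor of $l$. Each such term is bounded by $\min(1,\bar Z_e)$ both before and after the deletion. On the degree event, each node affects $O(\log^2n)$ terms, and each term is affected by $O(\log n)$ nodes. By Cauchy–Schwarz,
$$\mathrm{Var}\,Y\le C\log^3n\sum_e\mathbb E\Psi(\bar Z_e)+Cn^{-15}.$$
Since $nD^2\epsilon^2\ge n^{-3}$, we conclude that
$$\mathbb E|\operatorname{div}v|\le C\Gamma.\tag{14}$$

**Step 3: pairs at the threshold.** Suppose that $|s_e|\le\delta\le r\epsilon$. Then $\langle s_e\rangle,\langle u_e\rangle\le2\epsilon$. Since $\langle u_{e'}\rangle\ge\epsilon$, we have $\theta_{e'}=0$ for all $e'\sim e$. Consequently,
$$|\dot s_e+v\cdot\nabla s_e|\le|\dot s_e+b_e\cdot\nabla s_e|+(1-\theta_e)|\dot s_e| .$$
By (13), $\theta_e\ne1$ has conditional probability $O(D\epsilon)$. Together with (9), (10) and (12), this gives
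$$\frac1\delta\sum_e\mathbb E\,|\dot s_e+v\cdot\nabla s_e|\,\mathbf 1_{|s_e|\le\delta}\le\mathcal R+CnD^2\epsilon^2.\tag{15}$$

**Step 4: interpolation.** Let $\Phi(\mathbf G,\mathbf x)\in[-1,1]$ be Lipschitz in $\mathbf x$. Extend it multilinearly in the edge indicators. Replace each indicator $\mathbf 1_{s_e\le0}$ by a smooth $[0,1]$-valued step function that agrees with it for $|s_e|\ge\delta$ and has slope $O(1/\delta)$. Call the result, evaluated at $\mathbf x=\mathbf P_nf$, $\tilde\Phi$. Integration by parts on $\mathcal M^n$ gives
$$\frac d{dt}\mathbb E\tilde\Phi=\mathbb E\big(\partial_t\tilde\Phi+v\cdot\nabla\tilde\Phi\big)+\mathbb E\big(\tilde\Phi\operatorname{div}v\big).$$
The last term is bounded by (14). The derivatives through the edge variables are bounded by a constant times (15). It remains to bound the derivative through the signal.

In case (a), take $\Phi$ smooth in $\mathbf x$. That derivative then vanishes, because $df(v_i)=0$ for every $i$. Such test functions determine the total variation distance.

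In case (b), $|df(v_i)|\le Cr\epsilon\deg_{\mathcal H}(i)$, and these degrees have bounded second moments. So that derivative has expected absolute value at most $CA\epsilon^{3/2}$.

Integrate over $t$ and let $\delta\to0$. ∎

### D. Moving One Endpoint

Assume $m\ge1$ and fix $\gamma\in[r,1]$. On $\{|s|<1/2\}$, define
$$w=\Pi(x)\nabla_xs,\qquad\bar w=(|w|^2+\gamma^2)^{1/2},\qquad u=s/\bar w,\qquad\chi=\varphi(10Du)\,\varphi(u/\bar w),$$
$$b_1=-\dot s\,\chi\,\big(1-\varphi(|w|/\gamma)\big)\Big(\frac w{|w|^2},\,0\Big).$$
Extend $b_1$ by zero. Since $r\le\bar w\le3$, Lemma 1 shows that $u$ and $b_1$ meet the regularity and support conditions of Lemma 2. The field $b_1$ is tangent to the level sets. For $|s|$ sufficiently small we have $\chi=1$, and so
$$\dot s+b_1\cdot\nabla s=\dot s\,\varphi(|w|/\gamma).\tag{16}$$

**Lemma 3.** For $b=b_1$, inequalities (11) and (12) hold with
$$\mathcal E=CD^2r^{2-d}\big(\epsilon/\gamma+D\epsilon\log^2n+r^p\big),\qquad\mathcal R=CD^2r^{2-d}\gamma^m.$$
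The term $r^p$ can be omitted if $\Pi=I$.

*Proof.* Note that $nD\epsilon=D^2r^{2-d}$. Put $z=|\Pi\omega|$. By (9), $|w|=2z\,\mathrm{dist}(x,y)+O(\epsilon)$. The directions with $z\le z_0$ have measure $O(z_0^m)$. With (16), this gives $\mathcal R$.

Let $\Theta(x)=|\nabla\Pi|$ in the rescaled metric. Lemma 1 gives $\int\Theta^pd\mu\le Cr^p$. On the support of $b_1$,
$$\bar w\asymp|w|\asymp z\ge c\gamma,\qquad|s|\le C\eta,\quad\text{where }\eta=\min(z^2,z/D).$$
We have $|\nabla w|\le C(1+\Theta)$. The derivative of $s$ along $(w/|w|,0)$ is $|w|$, so the derivative of $u$ in that direction is $O(1+\Theta)$. It follows that
$$|b_1|+|b_1\cdot\nabla u|\le\frac{C\epsilon(1+\Theta)}z,\qquad|\operatorname{div}b_1|\le\frac{C\epsilon(1+\Theta)}\eta .$$

Where $\Theta\le1$, use $\Psi(y)\le y^2$ and $\int ds/\langle u\rangle\le Cz\log n$. The integrand of (11) then has $s$-integral at most
$$C\epsilon^2\big(z^{-2}+Dz^{-1}\log n\big).$$
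Integrating over the directions with $z\ge c\gamma$ gives at most $C\epsilon^2(1/\gamma+D\log^2n)$.

Where $\Theta>1$, use $\Psi(y)\le|y|$. The $s$-integral is then at most $C\epsilon\Theta\le C\epsilon\Theta^p$, which contributes $C\epsilon r^p$. Multiplying by $nD$ gives $\mathcal E$. ∎

### E. Proof of Theorem 1

Part 2 follows from Propositions 1 and 2. For part 1, note that $r=n^{-1/d+o(1)}$. By Lemma 2(a), it suffices to find a tangent field $b$ with $\Gamma\le n^{o(1)}r^c$. The term $nD^2\epsilon^2=D^3r^{4-d}$ already has this form.

**The cases with $k\le1$.** If $d=1$, take $b=0$ and $u=s$, so that $\mathcal E=0$ and $\mathcal R=CD^2r$. If $d\in\{2,3\}$, then $m\ge d-1$. Apply Lemma 3 with $\gamma=r^{2/3}$. Every term of $\mathcal E$ and $\mathcal R$ then contains a positive power of $r$.

**The remaining case.** Here $d=3$, $k=2$, and (2) fails somewhere. Set
$$K=r^{-1/10},\qquad\gamma=r^{1-\kappa},$$
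where $\kappa\in(0,\frac1{10}]$ will be chosen at the end. For large $n$ we have $D\gamma\le1/100$. Lemma 3 gives an acceptable $\mathcal E$, but it gives $\mathcal R=CD^2r^{-\kappa}$, which is too large. We add a second field that cancels most of the residual (16).

**Step 1: the exceptional set.** In this step, derivatives refer to the original metric. Let $T$ be a local unit tangent field of the level curves. Let $S_x(\omega)=\langle\nabla_\omega T,\omega\rangle$, regarded as a quadratic form on the plane $T^\perp$.

For $\omega\perp T$, we have $(\nabla_\omega\Pi)\omega=S_x(\omega)T$. By (8), the squared Hilbert–Schmidt norm $\|S_x\|^2$ is therefore an analytic function divided by a power of $\varrho$. It is not identically zero. Since $\varrho$ is bounded, (7) bounds the measure of $\{\|S_x\|\le K^{-1/4}\}$ by a positive power of $r$.

Let $\zeta=1-\varphi(\varrho/r^\nu)$. Choose $\nu>0$ so small that $\nabla\zeta$, $\nabla T$ and $\nabla^2T$ are $O(K)$ within distance $3r$ of the support of $\zeta$. This is possible by (8).

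Call a pair $(x,\omega')$, with $\omega'$ a unit vector in $T^\perp$, *exceptional* if $\zeta(x)\ne1$ or $|S_x(\omega')|\le K^{-1/2}$. A quadratic form of norm one on a plane has absolute value at most $z$ on a set of angles of measure $O(\sqrt z)$. Combining this with (7), the exceptional pairs have measure at most $Cr^\beta$. Here $\beta\in(0,\frac1{10}]$ does not depend on $\kappa$.

**Step 2: sliding both endpoints.** Return to the rescaled metric. For $x$ in the support of $\zeta$ and $|s|<1/2$, let $J=(T(x),T(y))$. Here $T$ has unit length and is chosen continuously on the ball of radius 3 about $x$. Let $\ell=\mathrm{dist}(x,y)$.

By the first variation formula, $J(\mathrm{dist}^2)$ equals $2\ell$ times the integral of $\langle\nabla_\xi T,\xi\rangle$ along the geodesic from $x$ to $y$, where $\xi$ is its unit velocity. Suppose that $|\Pi\omega|\le C\gamma$, and let $\omega'$ be the normalized projection of $\omega$ on $T^\perp$. Using (9), we obtain
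$$Js=2r\ell^2S_x(\omega')+O(r\gamma K).$$
In particular,
$$|Js|\ge crK^{-1/2}\quad\text{unless }(x,\omega')\text{ is exceptional}.\tag{17}$$

In normal coordinates, $T$ is within $O(rK)$ of a constant field in $C^1$, and $s$ is within $O(\epsilon)$ of $|x-y|^2-1$ in $C^2$. A common translation of both endpoints preserves $|x-y|^2$ and its derivatives. Since $|w|=|T\cdot\nabla_xs|$, we get, almost everywhere,
$$\big|J|w|\big|+|JJs|+|\operatorname{div}J|\le CrK.\tag{18}$$

Put $\lambda=r/K$ and define
$$a=\frac{\dot s\,Js}{(Js)^2+\lambda^2},\qquad b_2=-\zeta(x)\,\chi\,\varphi(|w|/\gamma)\,aJ .$$
The field $b_2$ does not depend on the sign of $T$, so it is globally defined. Both of its components are tangent to the level curves. We apply Lemma 2 to $b=b_1+b_2$, with the same $u$ as before.

**Step 3: the bound on $\mathcal E$.** On the support of $b_2$,
$$|\Pi\omega|\le C\gamma,\qquad\bar w\asymp\gamma,\qquad|s|\le C\gamma^2,\qquad\varphi(10Du)=1 .$$
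By (9) and (18),
$$|a|\le CrK,\qquad|a\,Js|\le C\epsilon,\qquad|Ja|\le CrK^3,\qquad|a\,Ju|\le C(\epsilon/\gamma+\epsilon K^2)\le Cr .$$
The product rule now gives
$$|b_2|+|b_2\cdot\nabla u|\le CrK,\qquad|\operatorname{div}b_2|\le C\Big(\frac\epsilon{\gamma^2}+\frac{\epsilon K^2}\gamma+rK^3\Big)\le\frac{C\epsilon}{\gamma^2}.$$
The directions in the support have measure $O(\gamma)$, and $\int ds/\langle u\rangle\le C\gamma\log n$. So $b_2$ contributes at most
$$CnD\big(\epsilon^2/\gamma+D\epsilon K^2\gamma^2\log n\big)\le CD^2r^\kappa+CD^3r^{3/5}\log n$$
to (11). Adding the contribution of $b_1$ from Lemma 3, we may take
$$\mathcal E=n^{o(1)}\big(r^\kappa+r^{p-1}\big).$$

**Step 4: the bound on $\mathcal R$.** For $|s|$ sufficiently small, (16) gives
$$\dot s+b\cdot\nabla s=\dot s\,\varphi(|w|/\gamma)\Big(1-\frac{\zeta\,(Js)^2}{(Js)^2+\lambda^2}\Big).$$
The last factor lies in $[0,1]$. By (17), it is $O(1/K)$ unless $(x,\omega')$ is exceptional. Parametrize $\omega$ by $\omega'$ and by its angle to $T^\perp$, which is $O(\gamma)$. Then we may take
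$$\mathcal R=CnD\epsilon\,\gamma\,(r^\beta+K^{-1})\le CD^2r^{\beta-\kappa}.$$
Choosing $\kappa=\beta/2$ completes the proof. ∎

### F. Proofs of Theorems 2 and 3

For Theorem 2, put $\xi=D^2r=(D^5/n)^{1/2}$. For the upper bound we may assume $\xi\log^3n\le1$, which implies $Dr\log^2n\le1$. Lemma 3 with $\gamma=r$ then gives
$$\mathcal E+\mathcal R+nD^2\epsilon^2\le C\xi .$$
Lemma 2(a) yields $\Delta_n\le C(\xi\log^3n)^{1/2}$. For the second claim, Proposition 2 with $k=1$ gives $\Delta_n\ge1-C(1/\xi+1/n)$.

For Theorem 3, use $b_1$ with $\Pi=I$ and $\gamma=1$. Then $|w|\ge1/2$, so $|b_1|\le C\epsilon$, and (16) gives $\mathcal R=0$. Lemma 3 gives $\mathcal E\le CnD^2\epsilon^2\log^2n$. We may assume $nD^2\epsilon^2\le1$, and Lemma 2(b) gives the stated bound. ∎
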